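# The Limits of Learning under Quantization: Order-Preserving Formats and the Value of the Rounding Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent theory bounds the excess risk of low-precision stochastic gradient descent (SGD) in linear regression through the variance of the rounding error. These bounds fix both the quantizer and the algorithm. We determine, up to logarithmic factors, the best risk when both are optimized. Consider $N$ Gaussian samples in dimension $d$, with spectrum $\lambda_i=i^{-a}$ and a random eigenbasis, stored in any order-preserving format with $L$ levels per coordinate. The optimal excess risk is of order
$$\sum_{i\le d}\min\Big\{\lambda_i,\ \frac1N\Big(1+\frac{\epsilon_\star}{\lambda_i}\Big)\Big\},\qquad \epsilon_\star=(Ld)^{-\frac{2a}{a+1}}.$$
The lower bound holds for every learner. It covers integer and floating-point formats, biased and unbiased rounding, and thresholds adapted to the covariance and the labels. The level $\epsilon_\star$ can be polynomially smaller than the rounding variance $1/(L^2d)$. It is nevertheless attained by stochastic integer rounding after a random rotation, with a one-pass learner that does not know the eigenbasis and reuses the random numbers drawn for rounding. Discarding those numbers provably worsens the exponent.

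## 1 Introduction

Training data are increasingly stored with only a few bits per number. Zhang, Su and Zou (2025) studied the cost of this practice for averaged SGD in high-dimensional linear regression. They distinguish additive rounding errors, which model integer formats, from multiplicative errors, which model floating-point (FP) formats. Under a spectrum $i^{-a}$, their multiplicative bound is of order $N^{1/a-1}+\epsilon_d$ in every dimension, where $\epsilon_d$ is the relative variance of data rounding. Their additive bound deteriorates with the dimension.

These results concern one algorithm, and they describe a quantizer only by its first two moments. The term $\epsilon_d$ might come from SGD, from a poor rounding rule, or from a loss of information that nothing can repair. This paper asks: *how far can the bounds be improved by changing the number format, the rounding rule and the learner together?*

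**Our setting.** We observe $N$ independent samples from $y=\langle w^*,x\rangle+\xi$, where $x\in\mathbb R^d$ has covariance $H$. The learner receives each label and an $L$-level rounding of each feature coordinate. It returns $\hat w$, whose excess risk on full-precision data is
$$\mathcal E(\hat w)=\tfrac12\|\hat w-w^*\|_H^2 .$$

**Our contributions.**

- We prove a lower bound for all order-preserving formats and all learners (Theorem 4.1). In a random eigenbasis every such format, including FP, costs at least as much as additive noise of variance $\epsilon_\star=(Ld)^{-2a/(a+1)}$.
- We match this bound for all $N,d,L$ (Theorem 4.2). The main tool is an unbiased decoder for stochastic rounding whose total variance scales with an effective dimension in place of $d$. The decoder needs the rounding seeds, and no learner achieves the same rate from this format without them (Proposition 4.1).
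- We find the number of bits needed to keep the full-precision rate (Corollary 4.1). We also show that the dimension-free term $\epsilon_d$ can be replaced by a specific geometric mean of $\epsilon_d$ and $N^{1/a-1}$, and by nothing polynomially smaller (Corollary 4.2).

**Notations.** Throughout, $a>1$ is fixed, $N,d,L\ge2$, and $\ell=\log(eNdL)$. Constants $c,C$ depend only on $a$. We write $f\lesssim g$ for $f\le Cg$, and $f\lessapprox g$ for $f\le C\ell^Cg$. The two-sided versions are $\eqsim$ and $\approxeq$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|v\|_H^2=v^\top Hv$. For a random variable, $[Y]_p=(\mathbb E|Y|^p)^{1/p}$.

## 2 Related Works

**Quantized SGD and scaling laws.** Our data model follows Zhang, Su and Zou (2025), who build on Zou et al. (2023) and Lin et al. (2024). Zhang, Tang, Liang and Zou (2026) add sketching and prove lower bounds for quantized SGD under additive and multiplicative errors. Wang and Mahoney (2026) derive scaling laws for SGD with stochastic rounding on a binary FP grid. These works analyze SGD with specified rounding errors, whereas we optimize over formats and learners.

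**Estimation from quantized data.** Removing the bias of a quantized covariance estimate is an established technique (H. Zhang et al., 2017; Dirksen et al., 2022). Hill and Slawski (2026) use a diagonal correction for well-conditioned one-bit regression, and give a one-dimensional Cramér–Rao bound for their protocol. Barnes et al. (2020) combine the van Trees inequality with Fisher information bounds for arbitrary encoders. We follow that outline, but need a different information bound. In a Gaussian location model, their bit-counting bound gives no loss in order once there is one bit per coordinate.

**Dithering and oversampling.** For signals in a fixed subspace, nonlinear reconstruction from $d$ quantized measurements can have squared error of order $d^{-2}$ (Goyal et al., 1998; Rangan and Goyal, 2001). Similarly fast rates occur in nonparametric regression with sharp-edged noise (Jirak et al., 2014). Our gain has the same origin, but regression requires an unbiased reconstruction that also preserves the weak directions. The scalar step of our decoder is the correlated-sampling estimator of Mayekar, Suresh and Tyagi (2021), who assume external side information. We generate the side information recursively from the sample itself and bound the resulting variance. Rotating before rounding is standard (Suresh et al., 2017).

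## 3 Preliminary

### 3.1 Quantization operations

Let $\omega$ be a random seed, independent of the regression problem and the data.

**Definition 3.1.** An *$L$-level order-preserving format* stores sample $t$ as
$$z_t=\big(q_{t,j}((O_tx_t)_j)\big)_{j\le d}.$$
Here $O_t$ is an orthogonal matrix determined by $\omega$, possibly the identity. Each $q_{t,j}$ is a nondecreasing function with at most $L$ values. It may depend measurably on $\omega$, $H$, $y_t$ and $(z_s,y_s)_{s<t}$. A *learner* is any measurable function of $\omega$, $H$ and $(z_t,y_t)_{t\le N}$.

This includes integer, FP and learned scalar grids, with nearest or stochastic rounding and arbitrary per-coordinate scales. Block scaling is covered by refinement. If a block chooses one of $S$ scales by thresholding its largest magnitude, its output is a function of a format with at most $S(L+1)$ levels. SGD on the stored data is a learner, however it quantizes labels, parameters, activations and gradients.

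Our upper bound uses the following format.

**Definition 3.2.** Let $R=C_0\ell/\sqrt d$, $\delta=2R/(L-1)$, and
$$Q_u(s)=-R+\delta\big\lfloor (s+R)/\delta+u\big\rfloor .$$
The *stochastic integer format* draws independent Haar matrices $O_t$ and independent uniform *rounding seeds* $u_{t,j}\in[0,1)$. It clips $(O_tx_t)_j$ to $[-R,R]$ and applies $Q_{u_{t,j}}$.

### 3.2 Data model

**Assumption 3.1.** We have $H=\sum_{i\le d}\lambda_iv_iv_i^\top$, where $\lambda_i=i^{-a}$ and $V=(v_1,\dots,v_d)$ is orthogonal. Given $V$, the variables $w^*\sim\mathcal N(0,I)$, $x_t\sim\mathcal N(0,H)$ and $\xi_t\sim\mathcal N(0,1)$ are independent.

Since $\operatorname{tr}H\lesssim1$, Gaussian and spherical tail bounds let us fix $C_0\ge1$ so that, for Haar $O$,
$$\mathbb E\big[(1+\|x\|^2)\mathbf 1\{\|Ox\|_\infty>R\}\big]\le(Nd)^{-8}.\tag{3.1}$$

For $0\le\epsilon\le1$, define
$$\Psi(\epsilon)=\sum_{i\le d}\min\Big\{\lambda_i,\frac{1+\epsilon/\lambda_i}{N}\Big\}\eqsim\min\Big\{\frac dN,N^{\frac1a-1}\Big\}+\min\Big\{\frac{\epsilon d^{a+1}}N,\Big(\frac\epsilon N\Big)^{\frac{a-1}{2a}}\Big\}.\tag{3.2}$$
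The second expression follows by summing $\min\{i^{-a},1/N\}$ and $\min\{i^{-a},\epsilon i^a/N\}$ separately. The full-precision rate is $\Psi(0)$.

## 4 Main Theoretical Results

Section 4.1 gives the matching bounds. Section 4.2 compares them with full precision, and Section 4.3 treats the worst case over the dimension. Assumption 3.1 is in force throughout.

### 4.1 Excess Risk Bounds

Recall that $\epsilon_\star=(Ld)^{-2a/(a+1)}$.

**Theorem 4.1 (All order-preserving formats).** Let $V$ be Haar distributed. Every $L$-level order-preserving format and every learner satisfy
$$\mathbb E\,\mathcal E(\hat w)\gtrapprox\Psi(\epsilon_\star).$$

A stored sample locates $x$ in a box, and information about weak directions passes through the faces of that box. The proof expresses this information through a vector with at most one nonzero coordinate. Its size is controlled by the *second* smallest distance from a coordinate to a threshold. That distance is rarely small, wherever the thresholds are placed.

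**Theorem 4.2 (Stochastic rounding with seeds).** For the stochastic integer format there is a one-pass learner that does not use $V$ and satisfies, for every $V$,
$$\mathbb E\,\mathcal E(\hat w)\lessapprox\Psi(\epsilon_\star).$$
It uses only standard linear algebra on $d\times d$ matrices.

The learner predicts coordinate $j$ from the coordinates already decoded. It rounds the prediction $\tilde x_j$ with the seed that was used for $x_j$, and sets
$$\hat x_j=\tilde x_j+Q_{u_j}(x_j)-Q_{u_j}(\tilde x_j).$$
This estimate is unbiased however poor the prediction is, and its variance is at most $\delta|x_j-\tilde x_j|$. After calibrating the predictor, the learner runs averaged SGD with a diagonal correction.

To interpret the rate, put $m_\star=\epsilon_\star^{-1/a}$. When $m_\star\le d$, this is about the number of eigenvalues above $\epsilon_\star$, and
$$\epsilon_\star=\frac{m_\star}{d}\cdot\frac1{L^2d}.$$
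Thus the rounding variance is multiplied by the ratio of effective to ambient dimension. This gain disappears without the seeds.

**Proposition 4.1 (Stochastic rounding without seeds).** Let $V$ be Haar distributed and use the stochastic integer format. Every learner that receives $H$ and $(O_t,z_t,y_t)_{t\le N}$, but not the $u_{t,j}$, satisfies
$$\mathbb E\,\mathcal E(\hat w)\gtrapprox\Psi\big(1/(L^2d)\big).$$

For example, take $a=2$, one bit per coordinate, and $d\eqsim N^{3/4}$. Up to logarithms, the risk with seeds is the full-precision rate $N^{-1/2}$. From the same stored bits without seeds, it is at least $N^{-7/16}$.

### 4.2 Comparisons with the Full-Precision Rate

Let $\mathcal R^*$ be the infimum of the risk over formats and learners, for Haar $V$. The two theorems give $\mathcal R^*\approxeq\Psi(\epsilon_\star)$.

**Corollary 4.1.** Let $k_0=\min\{d,N^{1/a}\}$. Then $\mathcal R^*\lessapprox\Psi(0)$ if and only if
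$$\log_2L\ \ge\ \tfrac{a+1}2\log_2k_0-\log_2d-O(\log\ell).$$
Without seeds, the stochastic integer format needs $\log_2L\ge\frac a2\log_2k_0-\frac12\log_2d-O(\log\ell)$.

To compare with Zhang, Su and Zou (2025), set $\epsilon_d=L^{-2}$. This is their conversion from bits to variance, with exponent bits ignored. For $d\ge N^{1/a}$, their Corollary 4.2 asks for $\frac{a-1}{2a}\log_2N$ bits under multiplicative data quantization. At $d\eqsim N^{1/a}$, this many bits are necessary for every order-preserving format and every learner. Each further doubling of $d$ saves one bit, until only $O(\log\ell)$ bits remain.

### 4.3 Case Study on Dimension-Free Guarantees

**Corollary 4.2.** Let $R_0=N^{1/a-1}$ and $\epsilon_d=L^{-2}$. For every $d$,
$$\mathcal R^*\lessapprox R_0+\epsilon_d^{\frac{a-1}{2a}}R_0^{\frac{a+1}{2a}}=N^{-\frac{a-1}a}+L^{-\frac{a-1}a}N^{-\frac{a^2-1}{2a^2}},$$
and the reverse inequality holds for some $d\le NL$. For the stochastic integer format without seeds, some $d$ forces risk $\gtrapprox(L^2N)^{-\frac{a-1}{2a-1}}$.

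For $a=2$, the bound $N^{-1/2}+L^{-2}$ therefore improves to $N^{-1/2}+L^{-1/2}N^{-3/8}$, and no further. Fixed precision need not create an error floor, but it does slow the worst-case power law.

**Implications for integer and FP quantization.** The multiplicative model has conditional error covariance $\epsilon_dxx^\top$, which forces the error to be parallel to $x$. Coordinate-wise FP rounding does not have this property. In a random eigenbasis, and at equal total bit width, no FP format beats the optimally decoded stochastic integer format by more than logarithmic factors. For $N\ge d^a$, both need about $\frac{a-1}2\log_2d$ bits to keep the full-precision rate.

## 5 Conclusion and Limitations

We identified the optimal risk of power-law regression from order-preserving quantized data. It is governed by $(Ld)^{-2a/(a+1)}$, and stochastic rounding attains it when the seeds are kept.

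The bounds match only up to logarithms and assume Gaussian data. The optimal learner uses exact labels and full-precision arithmetic, so Theorem 4.2 concerns the storage and transmission of features. Theorem 4.1 does not cover encoders that rotate into the eigenbasis, feed rounding errors forward, or use non-monotone cells as in Boufounos (2012).

**Future work.** It would be useful to remove the logarithms, treat general spectra, and decide whether nearest rounding on a fixed grid also attains the bound.

# Appendix

Section A reduces the lower bounds to a Fisher information estimate, whose ingredients are proved in Section B. Section C constructs and calibrates the decoder. Section D analyzes SGD on decoded data, and Section E proves the main results. The dependencies are:

- Lemmas A.2, B.2 → Lemma B.3.
- Lemmas A.1, B.1, B.3 → Theorem 4.1.
- Lemmas C.1 → C.2 → C.3 → D.1 → D.2 → Theorem 4.2.
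- Lemmas A.1, A.2 → Proposition 4.1.

## A Initial Study

Let $P_k$ project onto $v_1,\dots,v_k$. Let $\mathcal G_t$ be generated by $\omega,V,w^*$ and $(z_s,y_s)_{s\le t}$. Define
$$\beta_t=\xi_tH^{-1}x_t+(1-\xi_t^2)w^*,\qquad \bar\beta_t=\mathbb E[\beta_t\mid\mathcal G_t].$$
Conditionally on $(\omega,V)$, Jensen's inequality and Gaussian moments give
$$\mathbb E\|P_k\bar\beta_t\|^2\le\mathbb E\|P_k\beta_t\|^2=\sum_{i\le k}(i^a+2)\le3k^{a+1},\qquad \big[\|\bar\beta_t\|_1\big]_4\le e^{C\ell}.\tag{A.1}$$

**Lemma A.1 (Reduction to information).** Let $0<\epsilon\le1$. If $\mathbb E\|P_k\bar\beta_t\|^2\lessapprox k/\epsilon$ for all $k$ and $t$, then every learner has $\mathbb E\,\mathcal E(\hat w)\gtrapprox\Psi(\epsilon)$.

*Proof.* We use the van Trees argument (Gill and Levit, 1995). Write $w_i=\langle w^*,v_i\rangle$ and $\hat w_i=\langle\hat w,v_i\rangle$, and assume the risk is finite. Given $(\omega,V)$, the logarithmic derivative in $w_i$ of the joint density of $w^*$ and $(x_t,y_t)_{t\le N}$ is
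$$S_i=-w_i+\sum_t\xi_t\langle v_i,x_t\rangle .$$
With the samples held fixed, $\hat w_i$ does not depend on $w^*$. Integration by parts therefore gives $\mathbb E[(\hat w_i-w_i)S_i]=1$. Since $\hat w_i-w_i$ is $\mathcal G_N$-measurable, we may replace $S_i$ by $\mathbb E[S_i\mid\mathcal G_N]$.

Observations after time $t$ depend only on $\mathcal G_t$ and fresh randomness. Hence $\mathbb E[\xi_tx_t\mid\mathcal G_N]=\mathbb E[\xi_tx_t\mid\mathcal G_t]$, and these vectors are martingale differences. Also $\xi_tx_t=H\beta_t+(\xi_t^2-1)Hw^*$. Cauchy–Schwarz now yields
$$\mathbb E(\hat w_i-w_i)^2\ge\Big(1+2\lambda_i^2\sum_t\big(\mathbb E\langle v_i,\bar\beta_t\rangle^2+2\big)\Big)^{-1}.$$
Multiply by $\lambda_i$ and sum over $k/2<i\le k$, where $\lambda_i\eqsim\lambda_k$. By convexity of $s\mapsto1/s$, the hypothesis and (A.1),
$$\mathbb E\,\mathcal E(\hat w)\gtrapprox\frac{k\lambda_k}{1+N\lambda_k^2\min\{1/\lambda_k,1/\epsilon\}}\gtrsim kf_k,$$
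where $f_k$ is the $k$th summand of $\Psi(\epsilon)$. Finally, $\sum_kf_k\le\log(ed)\max_kkf_k$. ∎

The variables in Section B may have infinite second moments, so we work just below exponent two. Put
$$1/p=1/2+1/(2\ell).$$

**Lemma A.2 (Interpolation).** If $[Y]_p\le A$ with $A\ge1$, and $[Y]_4\le e^{C\ell}$, then $[Y]_2\le e^{2C}A$.

*Proof.* Hölder's inequality gives $[Y]_2\le[Y]_p^{1-\vartheta}[Y]_4^{\vartheta}$ with $\vartheta=2/(\ell+2)$. ∎

## B Analysis of the Fisher Information

Fix $t$ and omit it from the notation. Replacing $(x,w^*,V)$ by $(O_tx,O_tw^*,O_tV)$ preserves $\|P_k\bar\beta\|$ and the Haar law of $V$. We may therefore take $O_t=I$.

### B.1 Geometry of the Eigenbasis

We use the restricted isometry property of random projections. It follows from Baraniuk et al. (2008, Theorem 5.2) with the concentration bound of Dasgupta and Gupta (2003). For an absolute $c>0$ and each $k\le d$, the following event $\mathsf E_k$ has probability at least $1-2e^{-ck}$:
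$$\tfrac12\|v\|^2\le\tfrac dk\|P_kv\|^2\le\tfrac32\|v\|^2\quad\text{for all $v$ with at most $ck/\log(ed)$ nonzero entries.}$$
Fix $r=\lceil C\ell\rceil$ so that $cr/\log(ed)\ge2$ and $e^{-cr}\le d^{-a-1}$.

**Lemma B.1 (From strong to weak directions).** Let $r\le m\le k\le d$. On $\mathsf E_m\cap\mathsf E_k$, every $v\in\mathbb R^d$ satisfies
$$\frac{\|P_kv\|^2}k\lesssim\frac{\|P_mv\|^2}m+\frac{\ell\,\|v\|_1^2}{md}.$$

*Proof.* We use the block decomposition of Candès et al. (2006). Put $s=\lfloor cm/\log(ed)\rfloor\gtrsim m/\ell$. Split $v=v^{(0)}+v^{(1)}+\cdots$ into blocks of $s$ entries, in decreasing order of magnitude. Then $\sum_{i\ge1}\|v^{(i)}\|\le\|v\|_1/\sqrt s$. Applying the two events to each block gives
$$\sqrt{d/k}\,\|P_kv\|\lesssim\|v^{(0)}\|+\|v\|_1/\sqrt s,$$
$$\|v^{(0)}\|\lesssim\sqrt{d/m}\,\|P_mv^{(0)}\|\lesssim\sqrt{d/m}\,\|P_mv\|+\|v\|_1/\sqrt s .$$
Combine these and square. ∎

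### B.2 A Sparse Representation of the Score

Let $T_1,\dots,T_d\subset\mathbb R$ be finite and nonempty. Write $\varrho_j(x)=\operatorname{dist}(x_j,T_j)$, and let $\Delta(x)$ be the second smallest of $\varrho_1(x),\dots,\varrho_d(x)$. On $\{\Delta>0\}$, define
$$\psi_j=(1-\varrho_j/\Delta)_+\in[0,1].$$
At any point at most one $\psi_j$ is nonzero, because $\psi_j>0$ requires $\varrho_j$ to be the unique minimum.

**Lemma B.2 (Integration by parts).** Let $\mathcal B$ be a product of intervals, the $j$th of which has its finite endpoints in $T_j$. Fix $j$, and let $h\in\mathbb R^d$ satisfy $h_j=1$ and $\|h\|_\infty\le1$. Then $|\partial_h\psi_j|\le(2/\Delta)\mathbf 1\{\psi_j>0\}$ almost everywhere, and every Schwartz function $F$ satisfies
$$\int_{\mathcal B}\partial_jF=\int_{\mathcal B}\partial_h(\psi_jF).$$

*Proof.* Both $\varrho_j$ and $\Delta$ are 1-Lipschitz in $\|\cdot\|_\infty$, and $\varrho_j<\Delta$ where $\psi_j>0$. This gives the derivative bound.

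The set $\{\Delta=0\}$ is a finite union of affine subspaces of codimension two, and $\sqrt2\,\Delta$ is at least the distance to it. Consequently $F/\Delta$ is integrable, and almost every line parallel to $h$ avoids this set. On such a line $\psi_jF$ is locally Lipschitz.

Parametrize the lines by $x'+sh$ with $x'_j=0$. The Jacobian is one. Apply the fundamental theorem of calculus on each segment inside $\mathcal B$. At an endpoint on a face of coordinate $j$ we have $\psi_j=1$, and on any other face we have $\psi_j=0$. Since $x_j=s$, the lower $j$-face is always an entry and the upper $j$-face is always an exit. The right side is thus the integral of $F$ over the upper $j$-face minus its integral over the lower one. This equals the left side. ∎

**Lemma B.3 (An $\ell_1$ bound).** Suppose $r\le d$. On $\mathsf E_r$,
$$\mathbb E\big[\|\bar\beta\|_1^2\mid\omega,V\big]\lessapprox L^2d^3 .$$

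*Proof.* All moments below are conditional on $(\omega,V)$. On $\mathsf E_r$, every $2\times2$ principal submatrix of $(d/r)P_r$ is within $1/2$ of the identity. Let $h^{(j)}$ be the $j$th column of $P_r$ divided by $(P_r)_{jj}$. Then
$$h^{(j)}_j=1,\qquad\|h^{(j)}\|_\infty\le1,\qquad\|h^{(j)}\|^2\le2d/r .$$
Since $H\succeq\lambda_rP_r$, every $2\times2$ principal submatrix of $H$ has smallest eigenvalue at least $r^{1-a}/(2d)$.

**Step 1: representation.** Condition on $\mathcal G_{t-1}$ and $y$. The functions $q_j$ are now fixed. Let $T_j$ consist of zero and the jump points of $q_j$, so that $|T_j|\le L$. The conditional density $f$ of $x$ is Gaussian, with covariance
$$(H^{-1}+w^*w^{*\top})^{-1}\succeq H/(1+\|w^*\|_H^2).$$
With $\xi=y-\langle w^*,x\rangle$, differentiation gives
$$\nabla(\xi f)=-\beta f.\tag{B.1}$$
Observing $z$ restricts $x$ to a box. Lemma B.2 with $F=\xi f$ shows that
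$$\bar\beta_j=\mathbb E\big[\psi_j\langle h^{(j)},\beta\rangle-\xi\,\partial_{h^{(j)}}\psi_j\ \big|\ \mathcal G_t\big].$$
Almost surely the integrand is nonzero for at most one $j$. Since $h^{(j)}$ lies in the range of $P_r$,
$$\|\bar\beta\|_1\le\mathbb E\big[\sqrt{2d/r}\,\|P_r\beta\|+2|\xi|/\Delta\ \big|\ \mathcal G_t\big].\tag{B.2}$$

**Step 2: the tail of $\Delta$.** If $\Delta\le s$, some pair of coordinates lies in a planar set of area at most $(2Ls)^2$. Under $f$, the density of any pair is at most $d\,r^{a-1}(1+\|w^*\|_H^2)$. Sum over pairs and average over the conditioning to get
$$\Pr(\Delta\le s)\le A^2s^2,\qquad A^2=CL^2d^3r^{a-1}.$$
Put $1/p'=1/2+1/(4\ell)$. Integrating the tail gives $\mathbb E\Delta^{-p'}\le2A^{p'}/(2-p')$. Hence
$$[\xi/\Delta]_p\le[\xi]_{4\ell}\,[1/\Delta]_{p'}\lessapprox Ld^{3/2}.$$

**Step 3: conclusion.** By (A.1), the first term in (B.2) has $[\,\cdot\,]_2$-norm $\lessapprox\sqrt d$. Thus $[\|\bar\beta\|_1]_p\lessapprox Ld^{3/2}$. Lemma A.2 and (A.1) finish the proof. ∎

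## C Analysis of the Decoder

Sections C and D analyze the stochastic integer format with clipping switched off. Section E.2 restores it.

### C.1 Replaying the Seeds

Fix a positive semidefinite matrix $G$ and $\nu>0$. For $j=1,\dots,d$, define recursively
$$\begin{aligned}s_j&=G_{jj}-G_{j,<j}K_{<j}^{-1}G_{<j,j},&\mu_j&=\nu+\delta\sqrt{s_j},\\ \tilde x_j&=G_{j,<j}K_{<j}^{-1}\hat x_{<j},&\hat x_j&=\tilde x_j+z_j-Q_{u_j}(\tilde x_j).\end{aligned}\tag{C.1}$$
Here $K=G+\operatorname{diag}(\mu_1,\dots,\mu_d)$, the matrix $K_{<j}$ is its leading block of size $j-1$, and terms with empty blocks are zero. Each $s_j$ is a Schur complement of a positive semidefinite matrix, so $s_j\ge0$. Neither $s_j$ nor $\mu_j$ depends on the seeds.

**Lemma C.1 (Variance of the decoder).** Fix any $x\in\mathbb R^d$, and let $z_j=Q_{u_j}(x_j)$. The errors $e_j=\hat x_j-x_j$ are martingale differences with $|e_j|\le\delta$ and $\mathbb Ee_j^2\le\delta^2/4$. Moreover,
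$$\mathbb E\|e\|^2\le2d\nu+4\delta^2M,\qquad M=\log\det(I+G/\nu)+x^\top(G+\nu I)^{-1}x .$$

*Proof.* Given $u_1,\dots,u_{j-1}$, the prediction $\tilde x_j$ is fixed. The fractional part $u'$ of $(\tilde x_j+R)/\delta+u_j$ is uniform, and
$$z_j-Q_{u_j}(\tilde x_j)=\delta\big\lfloor(x_j-\tilde x_j)/\delta+u'\big\rfloor .$$
This is stochastic rounding of $x_j-\tilde x_j$ to $\delta\mathbb Z$. Its error is centered, is bounded by $\delta$, and has variance at most $\min\{\delta|x_j-\tilde x_j|,\delta^2/4\}$. Writing $D_j=\mathbb Ee_j^2$ and $\tau_j^2=\mathbb E(x_j-\tilde x_j)^2$, we obtain $D_j\le\delta\tau_j$.

The pivots of the $LDL^\top$ factorization of $K$ are $s_j+\mu_j$. Therefore
$$\sum_j\frac{s_j}{s_j+\mu_j}\le\sum_j\log\Big(1+\frac{s_j}{\mu_j}\Big)=\log\frac{\det K}{\prod_j\mu_j}\le\log\det(I+G/\nu).\tag{C.2}$$
The same factorization gives the standard innovations identity (see Zhdanov and Kalnishkan, 2013):
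$$\sum_j\frac{(\hat x_j-\tilde x_j)^2}{s_j+\mu_j}=\hat x^\top K^{-1}\hat x .$$
Take expectations. The errors are centered and uncorrelated, $K\succeq G+\nu I$, and $(K^{-1})_{jj}\le1/\mu_j$. Hence
$$\sum_j\frac{\tau_j^2}{s_j+\mu_j}\le x^\top(G+\nu I)^{-1}x+\sum_j\frac{D_js_j}{\mu_j(s_j+\mu_j)}.$$
The choice of $\mu_j$ gives $D_js_j/\mu_j\le\tau_j\sqrt{s_j}\le(\tau_j^2+s_j)/2$. Rearranging and using (C.2),
$$\sum_j\frac{\tau_j^2}{s_j+\mu_j}\le2M.\tag{C.3}$$

Let $J=\{j:s_j\le\mu_j\}$. By (C.2), at most $2M$ indices lie outside $J$, and they contribute at most $M\delta^2/2$ to $\sum_jD_j$. Put $U=\sum_{j\in J}\mu_j$. Cauchy–Schwarz and (C.2) give
$$U\le d\nu+\delta\sum_{j\in J}\sqrt{s_j}\le d\nu+\delta\sqrt{2MU},$$
so $U\le2d\nu+2M\delta^2$. Cauchy–Schwarz and (C.3) give
$$\sum_{j\in J}D_j\le\delta\sum_{j\in J}\tau_j\le2\delta\sqrt{MU}\le U+M\delta^2 .$$
Adding the two contributions proves the lemma. ∎

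### C.2 Calibration without the Eigenbasis

Call an orthogonal projector $\Pi$ *$\theta$-accurate* if
$$\operatorname{rank}\Pi\le(16/\theta)^{1/a}\qquad\text{and}\qquad\|(I-\Pi)H(I-\Pi)\|\le\theta .$$
To *decode a sample with $(\Pi,\theta)$*, run (C.1) with $G=O\Pi O^\top$ and $\nu=\theta/(C_1\ell)$, and multiply the result by $O^\top$. From now on $\hat x$ and $e=\hat x-x$ refer to these original coordinates. Put
$$\theta_\star=C_2\ell^4(\epsilon_\star+1/N).$$
The constants $C_1$ and $C_2$ are chosen sufficiently large, in that order. In this subsection $C$ does not depend on them.

**Lemma C.2 (Isotropic error bound).** If $\Pi$ is $\theta$-accurate and $\theta_\star\le\theta\le1$, then $\mathbb E[ee^\top]\preceq(\theta/32)I$.

*Proof.* The quantity $M$ in Lemma C.1 does not depend on $O$, and
$$M\le\operatorname{rank}(\Pi)\log(1+1/\nu)+\|x\|^2+\|(I-\Pi)x\|^2/\nu .$$
Eigenvalue interlacing gives $\operatorname{tr}((I-\Pi)H)\le\sum_i\min\{\lambda_i,\theta\}\le C\theta^{1-1/a}$. Since $\theta\ge1/N$, it follows that $\mathbb EM\le CC_1\ell\,\theta^{-1/a}$.

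For a unit vector $v$, Lemma C.1 gives
$$\mathbb E[\langle v,e\rangle^2\mid x,O]\le\|Ov\|_\infty^2(2d\nu+4\delta^2M).$$
We have $\mathbb E\|Ov\|_\infty^2\le C\ell/d$ and
$$\delta^2/d\le C\ell^2(Ld)^{-2}=C\ell^2\epsilon_\star^{1+1/a}.\tag{C.4}$$
Using $\epsilon_\star\le\theta$, we conclude that
$$\mathbb E\langle v,e\rangle^2\le C\theta/C_1+CC_1\ell^4\epsilon_\star\le\theta\,(C/C_1+CC_1/C_2)\le\theta/32.\qquad∎$$

The calibration procedure is as follows. Let $S=\max\{0,\lfloor\log_2(1/\theta_\star)\rfloor\}$ and $\Pi_0=0$. For $s=0,\dots,S-1$:

1. Decode $n_0=\lfloor N/(2S)\rfloor$ fresh samples with $(\Pi_s,2^{-s})$.
2. Form their empirical second-moment matrix $\hat\Sigma$.
3. Let $\Pi_{s+1}$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalue above $2^{-s}/8$.

**Lemma C.3 (Calibration).** With probability at least $1-(Nd)^{-6}$, the projector $\Pi_S$ is $2^{-S}$-accurate.

*Proof.* The projector $\Pi_0$ is 1-accurate. If $S\ge1$, then $N\ge C_2\ell^4$ and $S\le2\ell$, so $n_0\ge N/(8\ell)$. Condition on the rounds before $s$, and suppose $\Pi_s$ is $\theta$-accurate with $\theta=2^{-s}$. By Lemma C.2, $\Sigma=\mathbb E\hat x\hat x^\top$ satisfies $H\preceq\Sigma\preceq H+\theta I/32$.

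Let $\hat x'=\hat x\,\mathbf 1\{\|x\|\le C_0\ell\}$, with second-moment matrix $\Sigma'$. Since $\|e\|\le2C_0\ell$, we have $\|\hat x'\|\le3C_0\ell$. Truncation occurs only when $\|Ox\|_\infty>R$, so (3.1) gives $\Sigma-\theta I/64\preceq\Sigma'\preceq\Sigma$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). An average of $n_0$ i.i.d. positive semidefinite matrices with mean $I$ and norm at most $B$ has all eigenvalues in $[3/4,5/4]$, except with probability $2de^{-cn_0/B}$. Apply it to
$$W\big(\hat x'\hat x'^\top+\tfrac\theta{16}I\big)W,\qquad W=\big(\Sigma'+\tfrac\theta{16}I\big)^{-1/2}.$$
Here $B\le C\ell^2/\theta$, so $n_0/B\ge C_2\ell/C$. If this event holds and no sample is truncated, then
$$\tfrac12H-\tfrac\theta{32}I\preceq\hat\Sigma\preceq\tfrac54H+\tfrac\theta{16}I .$$
The right inequality gives $\operatorname{rank}\Pi_{s+1}\le(20/\theta)^{1/a}$. The left one gives $\|(I-\Pi_{s+1})H(I-\Pi_{s+1})\|\le\theta/4+\theta/16$. Thus $\Pi_{s+1}$ is $(\theta/2)$-accurate. A union bound over rounds and samples, using (3.1), completes the proof. ∎

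Set $\epsilon=C_0^2\ell^2\theta_\star$. After successful calibration, decoding with $(\Pi_S,2^{-S})$ gives
$$\mathbb E[ee^\top]\preceq\epsilon I,\qquad 2/N\le\epsilon\approxeq\epsilon_\star+1/N.\tag{C.5}$$
For $\theta_\star\le1$ this follows from Lemma C.2. For $\theta_\star>1$ it follows from $\mathbb E[ee^\top]\preceq(\delta^2/4)I$.

## D Analysis of SGD on Decoded Data

Condition on a successful calibration. It used no labels, so $w^*$ is still standard Gaussian. For a fresh sample, define
$$c_j=(O\hat x)_j^2-\big(z_j-\delta(u_j-\tfrac12)\big)^2+\delta^2/12,$$
$$g(w)=\hat x\big(\langle\hat x,w\rangle-y\big)-O^\top\operatorname{diag}(c_1,\dots,c_d)\,Ow .$$

Condition on $x$, $O$ and $u_1,\dots,u_{j-1}$. Then $z_j-\delta(u_j-\frac12)-(Ox)_j$ is uniform on $[-\delta/2,\delta/2]$. So the conditional mean $\bar c_j$ of $c_j$ equals the conditional variance of $(Oe)_j$. This shows that
$$\mathbb E[g(w)\mid w^*]=H(w-w^*).$$
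Factoring the difference of squares also gives $|c_j|\lesssim\delta(|(Ox)_j|+\delta)$.

**Lemma D.1 (Gradient noise).** Let $\Phi(w)=1+\|w-w^*\|_H^2+\|w\|^2/d$. There is $\Gamma=C\ell^C\ge1$ such that, for fixed $w$ and $w^*$,
$$\mathbb E[g(w)g(w)^\top]\preceq\Gamma\,\Phi(w)\,(H+\epsilon I).$$

*Proof.* Fix a unit vector $v$. Put $Y=\langle v,\hat x\rangle$ and $Z=\langle x,w-w^*\rangle-\xi+\langle e,w\rangle$. Then
$$\langle v,g(w)\rangle=YZ-\sum_j(Ov)_j(Ow)_j(c_j-\bar c_j)-\sum_j(Ov)_j(Ow)_j\bar c_j .$$

By Azuma's inequality, $\langle e,w\rangle$ is sub-Gaussian with variance proxy $\delta^2\|w\|^2\lessapprox\Phi(w)$. Thus $Z$ has variance proxy $\lessapprox\Phi(w)$, and similarly $[Y]_4\lessapprox1$. Outside an event of probability $N^{-4}$ we have $Z^2\lessapprox\Phi(w)$. By Hölder's inequality and (C.5),
$$\mathbb E[Y^2Z^2]\lessapprox\Phi(w)\,\mathbb EY^2+[Y]_4^2[Z]_8^2/N\lessapprox\Phi(w)\,v^\top(H+\epsilon I)v .$$

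The second term is a martingale sum given $(x,O)$. For any fixed vector $v'$, we have $[(Ov')_j]_6\lesssim\|v'\|/\sqrt d$. By Hölder's inequality and (C.4), the second moment of this term is at most
$$C\delta^2\sum_j\mathbb E\big[(Ov)_j^2(Ow)_j^2((Ox)_j^2+\delta^2)\big]\lessapprox\frac{\delta^2}d\cdot\frac{\|w\|^2}d\lessapprox\epsilon\,\Phi(w).$$

Since $0\le\bar c_j\le\delta^2$, the square of the third term is at most $\delta^2\|w\|^2\sum_j(Ov)_j^2\bar c_j$. The expectation of this bound is $\delta^2\|w\|^2\,\mathbb E\langle v,e\rangle^2\lessapprox\epsilon\,\Phi(w)$. ∎

Use $n=\lceil N/2\rceil$ further samples to run
$$w_0=0,\qquad w_t=w_{t-1}-\gamma g_t(w_{t-1}),\qquad \bar w=\frac1n\sum_{t=1}^nw_t,$$
where $\gamma=\gamma_0/\sqrt{n\epsilon}\le\gamma_0$ and $\gamma_0=1/(4\Gamma(1+\operatorname{tr}H))$.

**Lemma D.2 (Bias and variance).** We have $\mathbb E\|\bar w\|^2\lesssim d$ and $\mathbb E\|\bar w-w^*\|_H^2\lessapprox\Psi(\epsilon_\star)$.

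*Proof.* Given $w^*$, the vectors $\zeta_t=H(w_{t-1}-w^*)-g_t(w_{t-1})$ are martingale differences, and
$$w_t-w^*=-(I-\gamma H)^tw^*+\eta_t,\qquad\eta_t=\gamma\sum_{s\le t}(I-\gamma H)^{t-s}\zeta_s .$$

**Step 1: stability.** We show by induction that $\mathbb E\Phi(w_t)\le\Phi_0:=2(2+\operatorname{tr}H)$. This holds at $t=0$. If it holds before time $t$, Lemma D.1 gives
$$\mathbb E[\eta_t\eta_t^\top]\preceq\Gamma\Phi_0\gamma^2\sum_{s<n}(I-\gamma H)^{2s}(H+\epsilon I)\preceq\Gamma\Phi_0(\gamma+\gamma^2n\epsilon)I\preceq2\Gamma\Phi_0\gamma_0I .$$
Hence $\mathbb E\Phi(w_t)\le2+\operatorname{tr}H+2\Gamma\Phi_0\gamma_0(1+\operatorname{tr}H)=\Phi_0$. Convexity gives the bound on $\mathbb E\|\bar w\|^2$.

**Step 2: averaging.** Let $\kappa_i=\min\{1,1/(n\gamma\lambda_i)\}$. Along $v_i$, the coefficient of $w^*$ in $\bar w-w^*$ has magnitude at most $\kappa_i$. The coefficient of each $\zeta_s$ is at most $\gamma\kappa_i$. Therefore
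$$\begin{aligned}\mathbb E\|\bar w-w^*\|_H^2&\le\sum_i\lambda_i\kappa_i^2\big(1+\Gamma\Phi_0n\gamma^2(\lambda_i+\epsilon)\big)\\&\lessapprox\sum_i\min\Big\{\lambda_i,\frac\epsilon{n\lambda_i}\Big\}+\sum_i\min\Big\{\lambda_i,\frac1n\Big\}.\end{aligned}$$
Now use (C.5) and $\min\{\lambda,1/(N^2\lambda)\}\le\min\{\lambda,1/N\}$. ∎

## E Deferred Proofs

### E.1 Proof for Theorem 4.1

Let $m=\max\{r,\lceil(Ld)^{2/(a+1)}\rceil\}$. Then $m^a\lessapprox1/\epsilon_\star$ and $L^2d^2/m\le1/\epsilon_\star$. For $k\le m$, (A.1) gives $\mathbb E\|P_k\bar\beta_t\|^2\lessapprox k/\epsilon_\star$.

For $m<k\le d$, apply Lemma B.1, Lemma B.3 and (A.1) on $\mathsf E_r\cap\mathsf E_m\cap\mathsf E_k$. Use (A.1) alone on the complement, which has probability at most $6d^{-a-1}$. This gives
$$\frac1k\,\mathbb E\|P_k\bar\beta_t\|^2\lessapprox m^a+\frac{L^2d^2}m+1\lessapprox\frac1{\epsilon_\star}.$$
Lemma A.1 completes the proof. ∎

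### E.2 Proof for Theorem 4.2

The learner runs Sections C.2 and D on the stored data. It returns $\hat w=\bar w$ if $\|\bar w\|\le N\sqrt d$, and zero otherwise. In all cases, $\mathcal E(\hat w)\le N^2d+\|w^*\|_H^2$.

Couple this run with the unclipped run. By (3.1) and Lemma C.3, the probability that clipping occurs or the unclipped calibration fails is at most $2(Nd)^{-6}$. Given successful calibration, Lemma D.2 shows that the unclipped average exceeds $N\sqrt d$ in norm with probability $O(N^{-2})$. Returning zero in that case costs $\frac12\|w^*\|_H^2$.

Since $\mathbb E\|w^*\|_H^4\lesssim1$, Cauchy–Schwarz shows that these events contribute $O(1/N)$ to the risk. Outside them, $\hat w$ equals the unclipped average, and Lemma D.2 applies. Finally, $\Psi(\epsilon_\star)\ge1/N$. ∎

### E.3 Proof for Proposition 4.1

Remove the $u_{t,j}$ from $\omega$, and hence from $\mathcal G_t$. They are fresh independent randomness, so the proof of Lemma A.1 is unchanged. If $d\le r$, (A.1) already gives its hypothesis. Otherwise rotate as in Section B and condition on $(\omega,V)$ in $\mathsf E_r$. The complement is handled as in Section E.1.

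The rounding likelihood $\pi(z\mid x)$ is Lipschitz in $x$. Integrating (B.1) against it gives $\bar\beta=\mathbb E[\xi\varsigma\mid\mathcal G_t]$, where $\varsigma=\nabla_x\log\pi(z\mid x)$.

Given $x$, the $\varsigma_j$ are independent and centered, and $\varsigma_j=0$ when $|x_j|>R$. Otherwise, let $\varphi$ be the fractional part of $(x_j+R)/\delta$. Then $\varsigma_j$ equals $1/(\delta\varphi)$ with probability $\varphi$, and $-1/(\delta(1-\varphi))$ with probability $1-\varphi$. Since $H_{jj}\ge r^{1-a}/(2d)$,
$$\mathbb E|\varsigma_j|^p\le\delta^{-p}\cdot\frac{2R}{\sqrt{2\pi H_{jj}}}\cdot\frac2{2-p}\lessapprox\delta^{-p}.$$

For independent centered variables and $1\le p\le2$, we have $\mathbb E|\sum_jX_j|^p\le2\sum_j\mathbb E|X_j|^p$ (von Bahr and Esseen, 1965). A unit vector $v$ satisfies $\|v\|_p^p\le d^{1-p/2}\le e$, and $\xi$ is independent of $(x,z)$. Thus
$$[\langle v,\bar\beta\rangle]_p\lessapprox1/\delta\le L\sqrt d .$$
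Lemma A.2 gives $\mathbb E\|P_k\bar\beta\|^2\lessapprox kL^2d$. Apply Lemma A.1. ∎

### E.4 Proof for Corollary 4.1

For $0<\epsilon\le1$, put $\chi=\epsilon k_0^a$ and $k_1=\min\{d,(N/\epsilon)^{1/(2a)}\}$. By (3.2),
$$\Psi(0)\eqsim k_0/N,\qquad\Psi(\epsilon)\eqsim(k_0+\epsilon k_1^{a+1})/N .$$
Also $\Psi(k_0^{-a})\lesssim\Psi(0)$, so $\Psi(\epsilon)\lesssim(1+\chi)\Psi(0)$.

If $\chi\ge1$, then $N\ge k_0^a$ gives $k_1\ge k_0\chi^{-1/(2a)}$. Hence $\Psi(\epsilon)\gtrsim\chi^{(a-1)/(2a)}\Psi(0)$. It follows that $\Psi(\epsilon)\lessapprox\Psi(0)$ exactly when $\chi\lessapprox1$. Substitute $\epsilon=\epsilon_\star$ for the first claim and $\epsilon=1/(L^2d)$ for the second. ∎

### E.5 Proof for Corollary 4.2

The first minimum in (3.2) is at most $R_0$, with equality at $d=\lceil N^{1/a}\rceil$. In the second minimum, $\epsilon_\star d^{a+1}/N$ increases with $d$, while $(\epsilon_\star/N)^{(a-1)/(2a)}$ decreases. They meet at
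$$d_\star=L^{1/a}N^{(a+1)/(2a^2)}\le NL,$$
where both equal $d_\star^{1-a}=L^{-(a-1)/a}N^{-(a^2-1)/(2a^2)}$. Theorem 4.2 gives the upper bound. Theorem 4.1, at the worse of the dimensions $\lceil N^{1/a}\rceil$ and $\lceil d_\star\rceil$, gives the lower bound. For the last claim, apply Proposition 4.1 at $d=\lceil(L^2N)^{1/(2a-1)}\rceil$. ∎
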